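# An Error Bound at the Solution Gives the Optimal Total Complexity for Inexact Accelerated Proximal Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize $f+\omega\circ A$, with $f$ convex and $L$-smooth and $\omega$ convex and Lipschitz, using $\nabla f$, products with $A$ and $A^\top$, and the proximal operator of $\omega^\star$. The known total complexity $\mathcal O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ of the double-loop inexact accelerated proximal gradient method relies on quadratic growth of the dual of every proximal subproblem. We impose a condition on only one subproblem, the one at a minimizer, and allow a general modulus of growth $\delta$. Given a bound $R$ on the distance to a minimizer, an algorithm that is not told $\delta$ reaches any small accuracy $\varepsilon$ in objective value after
$$\mathcal O\Big(\sqrt{LR^2/\varepsilon}+\|A\|R\,\delta(\varepsilon)/\varepsilon\Big)$$
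oracle calls. For every $\delta$, this is optimal among deterministic methods. Growth of order $q\ge2$ gives $\Theta(\varepsilon^{-1+1/q})$. The result covers all polyhedral $\omega$, isotropic total variation and the overlapping group lasso. Our condition has two parts, and we prove that the usual error bound alone does not suffice.

**2020 Mathematics Subject Classification:** Primary 90C25, 90C60; Secondary 49M29, 65K05. **Keywords:** inexact proximal gradient, error bound, smoothing, oracle complexity.

## 1 Introduction

**Notations.** Norms are Euclidean, $\omega^\star$ is the Fenchel conjugate of $\omega$, and $\iota_C$ is the indicator function of a set $C$. We write $S_k:=k(k+1)/2$. The least integer $k\ge1$ with $S_k\ge s>0$ satisfies $k\le1+\sqrt{2s}$. Constants hidden in $\mathcal O(\cdot)$ are absolute unless stated otherwise.

### 1.1 The dual of the proximal problem

**Assumption 1.1 (the composite problem)** Let $L,a,K>0$. We assume that

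(i) $f:\mathbb R^n\to\mathbb R$ is convex and $\nabla f$ is $L$-Lipschitz;

(ii) $\omega:\mathbb R^m\to\mathbb R$ is convex and $K$-Lipschitz, and $A\in\mathbb R^{m\times n}$ has $\|A\|\le a$;

(iii) $F:=f+\omega\circ A$ has a minimizer $\bar x$. We put $\bar F:=F(\bar x)$.

This assumption stands throughout. An *oracle call* is one evaluation of $f$, $\nabla f$, $\omega$, $\omega^\star$ or $\operatorname{prox}_{\sigma\omega^\star}$, or one product with $A$ or $A^\top$.

The set $Q:=\operatorname{dom}\omega^\star$ lies in the ball of radius $K$ about the origin. Put
$$H(x,v):=\langle Ax,v\rangle-\omega^\star(v),\qquad \mathcal L(x,v):=f(x)+H(x,v),$$
so that $F(x)=\max_{v\in Q}\mathcal L(x,v)$. The dual of the problem defining $\operatorname{prox}_{\lambda\,\omega\circ A}(y)$ is to minimize
$$\Psi_{\lambda,y}(v):=\tfrac\lambda2\|A^\top v\|^2-\langle Ay,v\rangle+\omega^\star(v).$$
We single out the center $\bar y:=\bar x-\nabla f(\bar x)/L$ and define
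$$\Delta:=\Psi_{1/L,\bar y}-\min\Psi_{1/L,\bar y},\qquad V:=\{v\in\partial\omega(A\bar x):A^\top v=-\nabla f(\bar x)\}.$$
The multiplier set $V$ is compact and convex, and it is nonempty by the chain rule.

**Lemma 1.2 (the proximal problem at the solution)** *Let $D(v):=\omega(A\bar x)+\omega^\star(v)-\langle A\bar x,v\rangle\ge0$ and $\xi(v):=\bar y-A^\top v/L$. For all $v\in Q$:*

*(i) $\Delta(v)=\frac1{2L}\|\nabla f(\bar x)+A^\top v\|^2+D(v)$, and $\Delta$ vanishes exactly on $V$;*

*(ii) if $v\in V$, then $\mathcal L(x,v)\ge\bar F$ for all $x$;*

*(iii) $\mathcal L(\xi(v),v)\le\bar F-\Delta(v)$ and $\|\xi(v)-\bar x\|^2\le2\Delta(v)/L$.*

*Proof.* Expanding the square shows that the two sides in (i) differ by a constant. The right side is nonnegative and vanishes exactly on $V$, so the constant is zero. The convex $L$-smooth function $\mathcal L(\cdot,v)$ has value $\bar F-D(v)$ and gradient $\nabla f(\bar x)+A^\top v$ at $\bar x$. This gives (ii). The point $\xi(v)$ is a gradient step of size $1/L$ on this function from $\bar x$, which gives (iii). ∎

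### 1.2 The error bound at the solution

The *fiber* of $v\in Q$ is the compact convex set
$$[v]:=\{v':A^\top v'=A^\top v,\ \omega^\star(v')\le\omega^\star(v)\}.$$
Every $v'\in[v]$ satisfies $\mathcal L(\cdot,v')\ge\mathcal L(\cdot,v)$ and $\Delta(v')\le\Delta(v)$. If $v\in V$, then $[v]=V$.

**Definition 1.3 (error bound modulus)** *A function $\delta:(0,\infty)\to(0,\infty)$ is* admissible *if both $\delta$ and $\gamma(e):=e/\delta(e)^2$ are nondecreasing. An admissible $\delta$ is a* modulus *of the problem if, for all $e>0$ and $v,w\in Q$,*

*(a) $\Delta(w)\le e\implies\operatorname{dist}(w\,|\,V)\le\delta(e)$;*

*(b) $\Delta(v)+\Delta(w)\le e\implies\operatorname{dist}\big(w\,\big|\,[\tfrac{v+w}2]\big)\le\delta(e)$.*

**Remark 1.4** Growth of order $q\ge2$ corresponds to $\delta(e)=ce^{1/q}$. The constant $2K$ is a modulus of every problem, and if $\delta$ is a modulus, so is $\min\{\delta,2K\}$. Part (a) is the usual error bound, imposed at the single center $\bar y$. Section 3.2 shows that (b) follows from (a) when the multiplier is unique, and also, up to a constant, when $\omega$ is a sum of norms.

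### 1.3 Literature reviews

Accelerated methods with inexact proximal steps were analyzed by Schmidt, Le Roux and Bach [17] and by Villa et al. [20]. Our starting point is the draft [1]. It proves an $\mathcal O(1/k^2)$ rate for the outer loop, and it derives a linear rate for the inner loop from an error bound on $\Psi_{\lambda,y}$. Li and Wang [11] use quadratic growth of these dual problems to prove the total complexity $\mathcal O(\varepsilon^{-1/2}\ln(1/\varepsilon))$ for conic polyhedral $\omega$. Both arguments need the inner loop to converge linearly at every center visited.

With no error bound, the sliding methods of Lan and Ouyang [9] and of Lan, Ouyang and Zhou [10] use $\mathcal O(\varepsilon^{-1/2})$ gradients and $\mathcal O(1/\varepsilon)$ matrix products. The latter order cannot be improved [12, 15].

Condat, Sadiev and Richtárik [6] obtain $\mathcal O(1/k^2)$ rates when the dual is strongly convex with a known constant. They allow non-Lipschitz $\omega$, which we do not. Xu et al. [22] beat $\mathcal O(1/\varepsilon)$ by homotopy smoothing under a primal error bound. For nonsmooth linearly constrained problems, Wei et al. [21] use a dual error bound with exponent $1/q$ and obtain $\mathcal O(\varepsilon^{-2q/(2q+1)}\ln(1/\varepsilon))$.

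We borrow several tools. Smoothing is due to Nesterov [13], and restarts that move the smoothing center appear in [18]. Chains of proximal problems with growing weights are used by Allen-Zhu [2] to make gradients small. Section 2 is a variant of the sliding methods above, and we claim no novelty for it.

### 1.4 Our contributions

(i) Theorem 4.4 bounds the total cost in terms of any modulus of the problem. It needs neither linear convergence of the inner loop nor growth of $F$, and the algorithm does not know the modulus.

(ii) In the setting of [11], this removes the logarithm. It also gives $\mathcal O(\varepsilon^{-1/2})$ for isotropic total variation under strict complementarity, and an exponent below $1$ without it (Corollary 4.5).

(iii) Theorem 5.1 gives a matching lower bound for every admissible $\delta$.

(iv) Theorem 5.2 shows that part (a) alone, even with quadratic growth, leaves the complexity at order $1/\varepsilon$.

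The main new step is Proposition 3.2. It shows that the error caused by smoothing is cancelled by a short move toward the minimizer.

## 2 The inexact accelerated proximal gradient method with a fixed budget

Both loops use the acceleration scheme of Auslender and Teboulle [3] and Tseng [19], so one lemma serves for both.

**Lemma 2.1 (acceleration)** *Let $\phi$ be convex with $L_\phi$-Lipschitz gradient. Given any points $x_0$, $(z_k)_{k\ge0}$ and $(u_k)_{k\ge1}$, define*
$$y_k=\frac{S_{k-1}x_{k-1}+kz_{k-1}}{S_k},\qquad x_k=\frac{S_{k-1}x_{k-1}+ku_k}{S_k}.$$
*Let $\ell_k$ be the linearization of $\phi$ at $y_k$. Then $x_N=S_N^{-1}\sum_{k=1}^Nku_k$ and*
$$S_N\phi(x_N)\le\sum_{k=1}^N\big(k\,\ell_k(u_k)+L_\phi\|u_k-z_{k-1}\|^2\big).$$

*Proof.* We have $x_k-y_k=(k/S_k)(u_k-z_{k-1})$ and $k^2\le2S_k$. The descent lemma and $\ell_k\le\phi$ give
$$S_k\phi(x_k)\le S_{k-1}\phi(x_{k-1})+k\,\ell_k(u_k)+L_\phi\|u_k-z_{k-1}\|^2.$$
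Sum over $k$, using $S_0=0$. ∎

### 2.1 The inner loop

**Definition 2.2 (inner loop)** *Let $\lambda,b>0$, $y\in\mathbb R^n$ and $w\in Q$. Let $M\ge1$ be the least integer with $\theta:=S_Mb\ge\lambda a^2$. Starting from $v_0=w_0=w$, compute for $l=1,\dots,M$:*
$$\begin{aligned}
s_l&=(S_{l-1}v_{l-1}+lw_{l-1})/S_l, & u_l&=y-\lambda A^\top s_l,\\
w_l&=\operatorname{prox}_{\frac l{2\theta}\omega^\star}\big(w_{l-1}+\tfrac l{2\theta}Au_l\big), & v_l&=(S_{l-1}v_{l-1}+lw_l)/S_l.
\end{aligned}$$
*The output is $\mathrm{In}(\lambda,y,w,b):=\big(S_M^{-1}\sum_l lu_l,\ v_M,\ w_M\big)$.*

**Lemma 2.3 (inexact proximal inequality)** *Let $(\hat u,\hat v,\hat w)=\mathrm{In}(\lambda,y,w,b)$ and $\hat z=y-\lambda A^\top\hat v$. Then $\hat v,\hat w\in Q$, and for all $x\in\mathbb R^n$ and $v\in Q$,*
$$H(\hat u,v)+\frac{\|\hat u-y\|^2}{2\lambda}\le H(x,\hat v)+\frac{\|x-y\|^2-\|x-\hat z\|^2}{2\lambda}+b\big(\|v-w\|^2-\|v-\hat w\|^2\big).$$

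*Proof.* Each $w_l$ lies in $Q$, and $\hat v$ is a convex combination of them. The quadratic $\Psi_{\lambda,y}-\omega^\star$ is $\lambda a^2$-smooth. Its linearization at $s_l$ is
$$\ell_l(v)=-\langle Au_l,v\rangle-\tfrac1{2\lambda}\|u_l-y\|^2.$$
Therefore
$$\begin{aligned}
S_M\Psi_{\lambda,y}(\hat v)&\underset{(1)}{\le}\sum_{l=1}^M\Big(l\,(\ell_l+\omega^\star)(w_l)+\theta\|w_l-w_{l-1}\|^2\Big)\\
&\underset{(2)}{\le}\sum_{l=1}^M\Big(l\,(\ell_l+\omega^\star)(v)+\theta\|v-w_{l-1}\|^2-\theta\|v-w_l\|^2\Big)\\
&\underset{(3)}{\le}-S_M\Big(H(\hat u,v)+\tfrac1{2\lambda}\|\hat u-y\|^2\Big)+\theta\big(\|v-w\|^2-\|v-\hat w\|^2\big).
\end{aligned}$$
Step (1) is Lemma 2.1 with Jensen's inequality for $\omega^\star$. Step (2) holds because $w_l$ minimizes the $2\theta$-strongly convex function $l(\ell_l+\omega^\star)+\theta\|\cdot-w_{l-1}\|^2$. Step (3) is Jensen's inequality for $\|\cdot-y\|^2$. To finish, divide by $S_M$ and use the identity
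$$-\Psi_{\lambda,y}(\hat v)=H(x,\hat v)+\tfrac1{2\lambda}\big(\|x-y\|^2-\|x-\hat z\|^2\big).\qquad∎$$

### 2.2 The outer loop

For $\beta>0$ and $w\in Q$, define the smoothed objective
$$F_{\beta,w}(x):=\max_{v\in Q}\big\{\mathcal L(x,v)-\beta\|v-w\|^2\big\}.$$
It satisfies
$$F\le F_{\beta,w}+4K^2\beta.\tag{2.1}$$
The maximizer is $\operatorname{prox}_{\omega^\star/(2\beta)}(w+Ax/(2\beta))$, so evaluating $F_{\beta,w}$ takes $\mathcal O(1)$ oracle calls.

**Definition 2.4 (outer loop)** *Let $c\in\mathbb R^n$, $w\in Q$ and $\mu,\beta>0$. Put $\phi=f+\frac\mu2\|\cdot-c\|^2$. Let $N\ge1$ be the least integer with $\eta:=S_N\mu/2\ge L+\mu$. Starting from $x_0=z_0=c$ and $w_0=w$, compute for $k=1,\dots,N$, with $\lambda_k=k/(2\eta)$:*
$$\begin{aligned}
y_k&=(S_{k-1}x_{k-1}+kz_{k-1})/S_k,\qquad c_k=z_{k-1}-\lambda_k\nabla\phi(y_k),\\
(u_k,v_k,w_k)&=\mathrm{In}(\lambda_k,\,c_k,\,w_{k-1},\,S_N\beta/k),\\
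z_k&=c_k-\lambda_kA^\top v_k,\qquad x_k=(S_{k-1}x_{k-1}+ku_k)/S_k.
\end{aligned}$$
*The output is $\mathrm{Out}(c,w,\mu,\beta):=\big(x_N,\ S_N^{-1}\sum_kkv_k\big)$.*

**Proposition 2.5 (guarantee and cost of the outer loop)** *The output $(x^+,v^+)$ has $v^+\in Q$ and*
$$F_{\beta,w}(x^+)+\frac\mu2\|x^+-c\|^2\le\min_x\big\{\mathcal L(x,v^+)+\mu\|x-c\|^2\big\}.\tag{2.2}$$
*It is computed with $N\le3+2\sqrt{L/\mu}$ gradients and at most $N+a\sqrt{2/(\mu\beta)}$ inner iterations.*

*Proof.* Let $\ell_k$ be the linearization of $\phi$ at $y_k$. The functions $\frac1{2\lambda_k}\|\cdot-c_k\|^2$ and $\ell_k+\frac1{2\lambda_k}\|\cdot-z_{k-1}\|^2$ differ by a constant. So Lemma 2.3, multiplied by $k$, reads
$$\begin{aligned}
k\big(\ell_k(u_k)+H(u_k,v)\big)+\eta\|u_k-z_{k-1}\|^2\le{}&k\big(\ell_k(x)+H(x,v_k)\big)+\eta\big(\|x-z_{k-1}\|^2-\|x-z_k\|^2\big)\\
&+S_N\beta\big(\|v-w_{k-1}\|^2-\|v-w_k\|^2\big).
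\end{aligned}$$
Sum over $k$. On the left, use Lemma 2.1 and the fact that $H(\cdot,v)$ is affine. On the right, use $\ell_k\le\phi$ and the concavity of $H(x,\cdot)$. After division by $S_N$,
$$\phi(x^+)+H(x^+,v)\le\phi(x)+H(x,v^+)+\tfrac\mu2\|x-c\|^2+\beta\|v-w\|^2.$$
Since $x$ and $v\in Q$ are arbitrary, this is (2.2).

For the cost, $N\le1+2\sqrt{1+L/\mu}$. The $k$-th inner loop has length at most $1+(k/S_N)\,a\sqrt{2/(\mu\beta)}$, and these lengths sum to the stated bound. ∎

## 3 The error bound and the cost of smoothing

By (2.1), a guarantee on $F_{\beta,w}$ transfers directly to $F$ only when $\beta$ is of order $\varepsilon/K^2$. That choice costs order $1/\varepsilon$ inner iterations. In this section we show that the error bound permits a much larger $\beta$.

### 3.1 Cancelling the smoothing error

**Lemma 3.1 (moving a dual point close to the center)** *Let $\delta$ be a modulus, let $e>0$, and let $w\in Q$ have $\Delta(w)\le e$. Let $k\ge1$ be an integer and $t=2^{-k}$. For each $v\in Q$ there is $v'\in Q$ such that*
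$$\mathcal L(x,v')\ge(1-t)\mathcal L(x,v)+t\bar F\quad\text{for all }x,\qquad \|v'-w\|^2\le\frac{8k^2\,(e+\Delta(v))}{\gamma(e)}.$$

*Proof.* Let $w_0$ be the projection of $w$ onto $V$, and let $w_{i+1}$ be the projection of $w_i$ onto $[\frac{v+w_i}2]$. We claim that
$$\Delta(w_i)\le\Delta(v),\qquad\mathcal L(\cdot,w_i)\ge(1-2^{-i})\mathcal L(\cdot,v)+2^{-i}\bar F.$$
For $i=0$ this is Lemma 1.2(i),(ii). The inductive step follows from the convexity of $\Delta$, the concavity of $\mathcal L(x,\cdot)$ and the two properties of fibers.

Put $e'=2(e+\Delta(v))$. Part (a) gives $\|w_0-w\|\le\delta(e')$, and part (b) gives $\|w_{i+1}-w_i\|\le\delta(e')$. Hence $v':=w_k$ satisfies
$$\|v'-w\|^2\le(k+1)^2\,\frac{e'}{\gamma(e')}\le\frac{4k^2e'}{\gamma(e)}.\qquad∎$$

**Proposition 3.2 (the smoothing error is cancelled)** *In the setting of Lemma 3.1, let $\beta,\mu>0$ satisfy $16k^2\beta\le t\gamma(e)$ and $\mu t\le L/8$. Then for all $x\in\mathbb R^n$ and $v\in Q$,*
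$$\min_{x'}\big\{\mathcal L(x',v)+\mu\|x'-x\|^2\big\}\le F_{\beta,w}(x)+2\mu t^2\|x-\bar x\|^2+\frac{te}2.$$

*Proof.* Take $x'=(1-t)x+t\,\xi(v)$, and take $v'$ from Lemma 3.1. Then
$$\begin{aligned}
\mathcal L(x',v)&\underset{(1)}{\le}(1-t)\mathcal L(x,v)+t\bar F-t\Delta(v)\\
&\underset{(2)}{\le}\mathcal L(x,v')-t\Delta(v)\\
&\le F_{\beta,w}(x)+\beta\|v'-w\|^2-t\Delta(v)\\
&\underset{(3)}{\le}F_{\beta,w}(x)+\tfrac t2\big(e-\Delta(v)\big).
\end{aligned}$$
Step (1) uses convexity and Lemma 1.2(iii). Steps (2) and (3) use the two conclusions of Lemma 3.1 and the bound on $\beta$. By Lemma 1.2(iii) again,
$$\mu\|x'-x\|^2\le2\mu t^2\|x-\bar x\|^2+\frac{4\mu t^2}L\Delta(v)\le2\mu t^2\|x-\bar x\|^2+\frac t2\Delta(v).$$
Add the two estimates. ∎

### 3.2 Conditions for the error bound

We first show that an error bound for all proximal problems implies Definition 1.3.

**Proposition 3.3 (uniform error bound)** *Let $\delta$ be admissible. Suppose that for all $y\in\mathbb R^n$, $e>0$ and $w\in Q$,*
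$$\Psi_{1/L,y}(w)-\min\Psi_{1/L,y}\le e\implies\operatorname{dist}(w\,|\operatorname{argmin}\Psi_{1/L,y})\le\delta(e).\tag{3.1}$$
*Then $\delta$ is a modulus.*

*Proof.* Part (a) is the case $y=\bar y$. For (b), let $\Delta(v)+\Delta(w)\le e$, and put $\nu=(v+w)/2$ and $s=A^\top\nu$.

Suppose first that $\nu\in\operatorname{ri}Q$. The proper convex function $G(s'):=\min\{\omega^\star(v'):A^\top v'=s'\}$ has domain $A^\top Q$, and $s$ lies in the relative interior of this domain. So there is $x\in\partial G(s)$. Let $\Psi:=\Psi_{1/L,\,x+s/L}$. Up to an additive constant,
$$\Psi(v')=\tfrac1{2L}\|A^\top v'-s\|^2+\omega^\star(v')-\langle x,A^\top v'\rangle.$$
Its minimizers are therefore the points $\nu'$ with $A^\top\nu'=s$ and $\omega^\star(\nu')=G(s)$. They all lie in $[\nu]$. Since $\Psi-\Delta$ is an affine function of $A^\top v'$, any minimizer $\nu'$ satisfies
$$\Psi(w)-\Psi(\nu')\le\Psi(w)+\Psi(v)-2\Psi(\nu')=\Delta(w)+\Delta(v)-2\Delta(\nu')\le e.$$
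Now (3.1) gives (b).

In general, fix $v^\circ\in\operatorname{ri}Q$ and $e'>e$, and replace $v$ by $(1-t)v+tv^\circ$. For small $t>0$, the first case gives a point within $\delta(e')$ of $w$ in the fiber of the new midpoint. As $t\downarrow0$, every cluster point of these points lies in $[\nu]$, because $\omega^\star$ is convex and lower semicontinuous. Finally let $e'\downarrow e$ and use $\delta(e')\le\delta(e)\sqrt{e'/e}$. ∎

**Remark 3.4** The hypothesis in [1, Assumption 3.4] is $\|\mathcal G_\tau(w)\|\ge\gamma_\lambda\operatorname{dist}(w\,|\operatorname{argmin}\Psi_{\lambda,y})$, where $\mathcal G_\tau$ is the gradient mapping of $\Psi_{\lambda,y}$ with step $1/\tau$. One proximal gradient step decreases $\Psi_{\lambda,y}$ by at least $\|\mathcal G_\tau(w)\|^2/(2\tau)$. So if that hypothesis holds for $\lambda=1/L$, uniformly in $y$, then (3.1) holds with $\delta(e)=\sqrt{2\tau e}/\gamma_\lambda$.

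The next cases need no information about other centers. The constants $c$ and the exponent $q$ depend on the problem.

**Proposition 3.5 (problems with an error bound at the solution)**

*(i) If $V$ is a singleton, every admissible $\delta$ satisfying (a) is a modulus.*

*(ii) If $\omega$ is polyhedral, then $c\sqrt e$ is a modulus for some $c$.*

*(iii) Let $\omega(u)=\sum_i\|u_i-b_i\|$, where the $u_i$ are the blocks of $u$. Then $ce^{1/q}$ is a modulus for some $c$ and some finite $q\ge2$. One can take $q=2$ under strict complementarity, that is, if some $v\in V$ has $\|v_i\|<1$ whenever $(A\bar x)_i=b_i$.*

*Proof.* When checking (b), we write $\nu=(v+w)/2$. Note that $\Delta(v)$, $\Delta(w)$ and $\Delta(\nu)$ are all at most $e$.

(i) Both $v$ and $w$ are within $\delta(e)$ of the multiplier. Hence $\|w-\nu\|\le\delta(e)$, and $\nu\in[\nu]$.

(ii) The function $D$ is polyhedral with compact domain $Q$, so it has a finite maximum $\bar D$ there. For any $\nu\in Q$, the fiber
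$$[\nu]=\{v':A^\top v'=A^\top\nu,\ D(v')\le D(\nu)\}$$
is the solution set of a linear system whose matrix does not depend on $\nu$. Hoffman's lemma [8] says that the distance to a nonempty solution set is at most a constant, depending only on the matrix, times the residual. If $\Delta(w),\Delta(\nu)\le e$, this and Lemma 1.2(i) give
$$\operatorname{dist}(w\,|\,[\nu])\le c_0\big(\|A^\top(w-\nu)\|+D(w)\big)\le c_0\big(2\sqrt{2L}+\sqrt{\bar D}\big)\sqrt e.$$
This proves (b). Taking $\nu\in V$ proves (a).

(iii) Here $Q$ is a product of unit balls and $\omega^\star=\langle b,\cdot\rangle+\iota_Q$. Choose $v^\circ\in V$ for which $P:=\{i:\|v_i^\circ\|<1\}$ is as large as possible. By averaging and the strict convexity of balls, every $v\in V$ has $v_i=v_i^\circ$ for $i\notin P$. Fix $\zeta>0$ with $\|v_i^\circ\|\le1-\zeta$ for all $i\in P$. We use $v^\circ$ as a Slater point, in the manner of Robinson [16].

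*Part (a) implies (b), up to a constant.* Let $\bar w,\bar\nu$ be the projections of $w,\nu$ onto $V$, and let $d=\|\nu-\bar\nu\|\le\delta(e)$. If $d>\zeta$, then $\|w-\nu\|\le2K\le2K\delta(e)/\zeta$. Otherwise put
$$\nu'=(1-d/\zeta)\bar w+(d/\zeta)v^\circ+(\nu-\bar\nu).$$
For $i\notin P$ we have $\nu_i'=\nu_i$. For $i\in P$ we have $\|\nu_i'\|\le(1-d)+d=1$. Both $A^\top$ and $\langle b,\cdot\rangle$ are constant on $V$, so $\nu'\in[\nu]$. Moreover $\|\nu'-w\|\le(2+2K/\zeta)\delta(e)$.

*Part (a) holds for some $q$.* On the compact semialgebraic set $Q$, the functions $\Delta$ and $\operatorname{dist}(\cdot\,|\,V)$ are continuous and semialgebraic, and they have the same zeros. For such a pair, the Łojasiewicz inequality [4, Corollary 2.6.7] gives $\operatorname{dist}(\cdot\,|\,V)^q\le c\Delta$ on $Q$ for some $q$ and $c$. Since $Q$ is bounded, we may take $q\ge2$.

*Strict complementarity gives $q=2$.* Let $u_i=(A\bar x)_i-b_i$. Now $i\notin P$ exactly when $u_i\ne0$, and then $v_i^\circ=u_i/\|u_i\|$. For $v\in Q$,
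$$D(v)=\sum_{i\notin P}\|u_i\|\big(1-\langle v_i,v_i^\circ\rangle\big)\ge\frac12\sum_{i\notin P}\|u_i\|\,\|v_i-v_i^\circ\|^2.$$
By Lemma 1.2(i), there is thus $c_1>0$ with $\Delta(v)\ge c_1\operatorname{dist}(v\,|\,\mathcal H)^2$, where $\mathcal H$ is the affine space
$$\mathcal H=\{v':A^\top v'=A^\top v^\circ,\ v_i'=v_i^\circ\text{ for }i\notin P\}.$$
Let $\tilde v$ be the projection of $v$ onto $\mathcal H$, and let $d=\|v-\tilde v\|$. Then $(\zeta\tilde v+dv^\circ)/(\zeta+d)$ belongs to $\mathcal H\cap Q=V$, and it lies within $(1+2K/\zeta)d$ of $v$. ∎

**Example 3.6 (uniform quadratic growth can fail)** Let $\omega=\|\cdot\|$ on $\mathbb R^2$ and $A=(1,0)^\top$. At $y=\lambda$, the gap of $\Psi_{\lambda,y}$ at $(\cos\vartheta,\sin\vartheta)$ is of order $\vartheta^4$, while the distance to the minimizer is of order $|\vartheta|$. So (3.1) fails for every $\delta(e)=c\sqrt e$. Yet Proposition 3.5(iii) gives $q=2$ for every $f$, unless $\bar x=0$ and $|f'(0)|=1$.

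## 4 Total complexity of the algorithm

The algorithm first solves a coarsely smoothed problem. It then removes the smoothing in stages, and a computable test decides whether the initial smoothing was fine enough.

**Definition 4.1 (the complete algorithm)** *Choose any $x^\circ\in\mathbb R^n$ and $r>0$. Put*
$$\varepsilon_j=2^{-j}\big(Lr^2+a^2K^2/L\big),\qquad\sigma=L/a^2.$$
*Initialize $\beta=a^2/L$ and $w=\operatorname{prox}_{\sigma\omega^\star}(\sigma Ax^\circ)$. At level $j=1,2,\dots$, perform the following* trial.

1. *Set $x_{-1}=x^\circ$. For $i=0,\dots,j$, compute $(x_i,v_i)=\mathrm{Out}(x_{i-1},w,\mu_i,\beta_i)$, where*
$$\mu_i=4^i\min\Big\{\frac{2^i\varepsilon_j}{r^2},\frac L8\Big\},\qquad\beta_i=\frac{\beta}{4^i(i+1)^2}.$$
2. *Set $\underline F=F_{\beta,w}(x_0)+\frac{\mu_0}2\|x_0-x^\circ\|^2$.*
3. *If $F(x_j)\le\underline F+\varepsilon_j$, accept: record $x^{(j)}=x_j$, replace $w$ by $v_0$, and go to level $j+1$. Otherwise reject: replace $\beta$ by $\beta/4$ and repeat level $j$.*

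For the analysis, put
$$R:=\max\{r,\|x^\circ-\bar x\|\},\qquad\rho:=R/r\ge1.$$
At level $j$ we have $\mu_0R^2\le\rho^2\varepsilon_j$ and $\mu_0\le L/8$.

**Lemma 4.2 (accepted trials are accurate)** *Every recorded point satisfies $F(x^{(j)})-\bar F\le2\rho^2\varepsilon_j$. Every trial at level $j$ starts with $\Delta(w)\le12\rho^2\varepsilon_j$.*

*Proof.* By (2.2), an accepted trial satisfies
$$\bar F\le F(x_j)\le\mathcal L(x,v_0)+\mu_0\|x-x^\circ\|^2+\varepsilon_j\quad\text{for all }x.$$
Taking $x=\bar x$ gives the first claim. Taking $x=\xi(v_0)$ and using Lemma 1.2(iii) gives
$$\Delta(v_0)\le2\mu_0R^2+\frac{4\mu_0}L\Delta(v_0)+\varepsilon_j\le3\rho^2\varepsilon_j+\tfrac12\Delta(v_0).$$
Hence $\Delta(v_0)\le6\rho^2\varepsilon_j=12\rho^2\varepsilon_{j+1}$.

It remains to treat the initial $w$. The point $u=Ax^\circ-w/\sigma$ lies in $\partial\omega^\star(w)$, so
$$D(w)=\omega(A\bar x)-\omega(u)-\langle w,A\bar x-u\rangle\le2K\big(aR+a^2K/L\big).$$
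Also $\|\nabla f(\bar x)+A^\top w\|\le2aK$, because $V\ne\emptyset$. Therefore
$$\Delta(w)\le4a^2K^2/L+2aKR\le5a^2K^2/L+LR^2\le10\rho^2\varepsilon_1.\qquad∎$$

**Lemma 4.3 (a sufficient condition for acceptance)** *Let $\delta$ be a modulus. Put $k_0=\lceil\log_2(32\rho^2)\rceil$, $\tau=2^{-k_0}$ and $e=12\rho^2\varepsilon_j$. A trial at level $j$ is accepted whenever $16k_0^2\beta\le\tau\gamma(e)$.*

*Proof.* Let $k_i=k_0+2i\le k_0(i+1)$ and $t_i=2^{-k_i}=\tau4^{-i}$. The parameters satisfy
$$16k_i^2\beta_i\le t_i\gamma(e),\qquad\mu_{i+1}t_i\le L/8,\qquad4^i\mu_0\le\mu_i\le8^i\mu_0.$$
Also $\Delta(w)\le e$ by Lemma 4.2. Write
$$E_i=F_{\beta_i,w}(x_i),\qquad d_i=\frac{\mu_i}2\|x_i-x_{i-1}\|^2,\qquad\Sigma=\sum_{i=0}^jd_i.$$
Combine (2.2) at stage $i+1$ with Proposition 3.2, applied to $x=x_i$, $v=v_{i+1}$ and $(k,\beta,\mu)=(k_i,\beta_i,\mu_{i+1})$. For $0\le i<j$, this gives
$$E_{i+1}+d_{i+1}\le E_i+16\tau^22^{-i}\mu_0\|x_i-\bar x\|^2+\tfrac12\tau4^{-i}e.\tag{4.1}$$

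The Cauchy–Schwarz inequality and $\mu_l\ge4^l\mu_0$ give
$$\Big(\sum_{l=0}^j\|x_l-x_{l-1}\|\Big)^2\le\frac{8\Sigma}{3\mu_0}.$$
Hence $\mu_0\|x_i-\bar x\|^2\le2\rho^2\varepsilon_j+6\Sigma$ for every $i$. Sum (4.1) and use $\underline F=E_0+d_0$:
$$E_j+\Sigma\le\underline F+32\tau^2\big(2\rho^2\varepsilon_j+6\Sigma\big)+12\tau\rho^2\varepsilon_j.$$
Since $\tau\le1/(32\rho^2)$, the $\Sigma$ on the left absorbs the one on the right, and
$$E_j\le\underline F+14\tau\rho^2\varepsilon_j\le\underline F+\varepsilon_j/2.$$
Finally, (2.1) and $K^2\beta\le a^2K^2/L\le\varepsilon_0$ give
$$F(x_j)-E_j\le\frac{4\varepsilon_0}{4^j(j+1)^2}\le\frac{\varepsilon_j}2.$$
The trial is therefore accepted. ∎

**Theorem 4.4 (total complexity)** *Let $\delta$ be any modulus of the problem, and let $0<\varepsilon\le LR^2$. Put*
$$N_\varepsilon=\sqrt{\frac{LR^2}\varepsilon},\qquad\kappa_\varepsilon=\frac{a\,\delta(\varepsilon)}{\sqrt{L\varepsilon}},\qquad\Lambda=\ln\Big(2+\frac{aK}{Lr}\Big).$$
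*The algorithm of Definition 4.1 records a point $x$ with $F(x)-\bar F\le\varepsilon$ after*
$$\mathcal O\Big(\big(1+\rho\ln(2\rho)\,\kappa_\varepsilon\big)\big(N_\varepsilon+\Lambda^3\big)\Big)$$
*oracle calls. Of these, $\mathcal O\big((N_\varepsilon+\Lambda^2)\ln(2+\rho\kappa_\varepsilon)\big)$ are evaluations of $\nabla f$.*

*In particular, if $r\ge\|x^\circ-\bar x\|$ and $N_\varepsilon\ge\Lambda^3$, the total number of calls is*
$$\mathcal O\Big(\sqrt{\frac{LR^2}\varepsilon}+\frac{aR\,\delta(\varepsilon)}\varepsilon\Big).\tag{4.2}$$

*Proof.* Let $J$ be the least index with $2\rho^2\varepsilon_J\le\varepsilon$. Since $2\rho^2\varepsilon_0>LR^2$, we have $J\ge1$ and $\varepsilon_J>\varepsilon/(4\rho^2)$. By Lemma 4.2, it suffices to count the calls through level $J$.

Put $n_j=\sqrt{Lr^2/\varepsilon_j}$. This sequence grows geometrically, and $n_J\le2N_\varepsilon$. From $2^J=(1+a^2K^2/(Lr)^2)\,n_J^2$ we get $J=\mathcal O(\Lambda+\ln N_\varepsilon)$. Thus
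$$J^2=\mathcal O(N_\varepsilon+\Lambda^2),\qquad J^3=\mathcal O(N_\varepsilon+\Lambda^3).$$

*The rejections.* The quantity $\chi:=a/\sqrt{L\beta}$ starts at $1$ and doubles at each rejection. For $j\le J$ we have $12\rho^2\varepsilon_j\ge\varepsilon$. By Lemma 4.3 and the monotonicity of $\gamma$, a rejection therefore implies $16k_0^2\beta>\tau\gamma(\varepsilon)$. Since $\tau^{-1}\le64\rho^2$, it implies $\chi<32k_0\rho\kappa_\varepsilon$. Consequently, through level $J$,
$$\chi\le\bar\chi:=1+64k_0\rho\kappa_\varepsilon.$$
There are at most $\log_2\bar\chi$ rejected trials, and their values of $\chi$ sum to at most $\bar\chi$.

*The cost of one trial.* At level $j$,
$$\sqrt{L/\mu_i}\le2^{-i}\big(2^{-i/2}n_j+3\big),\qquad\frac a{\sqrt{\mu_i\beta_i}}\le\chi\,(i+1)\big(2^{-i/2}n_j+3\big).$$
Sum over $i=0,\dots,j$ and apply Proposition 2.5. A trial uses $\mathcal O(n_j+j)$ gradients and $\mathcal O(\chi(n_j+j^2))$ calls in all.

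*The total.* The accepted trials use $\mathcal O(\bar\chi(n_J+J^3))$ calls, of which $\mathcal O(n_J+J^2)$ are gradients. The rejected trials use $\mathcal O(\bar\chi(n_J+J^2))$ calls, of which $\mathcal O((n_J+J)\log_2\bar\chi)$ are gradients. Since $k_0=\mathcal O(\ln(2\rho))$, both bounds follow. For (4.2), take $\rho=1$ and note that $\kappa_\varepsilon N_\varepsilon=aR\delta(\varepsilon)/\varepsilon$. ∎

**Corollary 4.5 (rates)** *Fix the problem and any $x^\circ$ and $r$. With constants independent of $\varepsilon$, the same algorithm has total complexity*

*(i) $\mathcal O(\varepsilon^{-1+1/q})$ if $ce^{1/q}$ is a modulus, where $q\ge2$;*

*(ii) $\mathcal O(\varepsilon^{-1/2})$ if $\omega$ is polyhedral, or the uniform error bound of Remark 3.4 holds, or $\omega$ is a sum of Euclidean norms and strict complementarity holds;*

*(iii) $\mathcal O(\varepsilon^{-1+1/q})$ for some finite $q$ whenever $\omega$ is a sum of Euclidean norms.*

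*Proof.* Combine Theorem 4.4 with Propositions 3.3 and 3.5. ∎

Isotropic total variation and the overlapping group lasso are sums of Euclidean norms composed with a matrix, so (ii) and (iii) apply to them.

**Remark 4.6** The logarithm in the gradient count comes only from rejected trials. Suppose that $\delta$ is known and $\rho=1$. Setting $\beta=\min\{a^2/L,\ \gamma(12\varepsilon_j)/12800\}$ at level $j$ then prevents all rejections, by Lemma 4.3. The total is unchanged, and the gradient count drops to $\mathcal O(N_\varepsilon+\Lambda^2)$. We do not know whether this is possible when $\delta$ is unknown. Our algorithm also takes $L$, $a$ and $K$ as inputs, whereas [11] uses backtracking.

## 5 Lower bounds on the total complexity

We consider deterministic methods that start at $x^\circ=0$ and work in rounds. In each round, the method picks $x\in\mathbb R^n$, $v\in\mathbb R^m$ and $\sigma>0$. It receives
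$$f(x),\quad\nabla f(x),\quad Ax,\quad A^\top v,\quad\omega(v),\quad\omega^\star(v),\quad\operatorname{prox}_{\sigma\omega^\star}(v).$$
After $T$ rounds it returns a point $\hat x$. The dimensions may depend on $T$.

The first term of (4.2) is necessary by the classical lower bound for smooth convex minimization [14]. Indeed, when $\omega=0$, every admissible $\delta$ is a modulus. For the second term, we use a chain matrix hidden by a resisting oracle, following Nemirovsky [12]; see also [5, 15].

Let $d=T+1$ and $n=4d$. Given orthonormal systems $p_1,\dots,p_d$ and $q_1,\dots,q_d$ in $\mathbb R^n$, put $p_0=0$ and
$$B=\sum_{i=1}^dq_i(p_i-p_{i-1})^\top,\qquad\bar x=\frac R{\sqrt d}\sum_{i=1}^dp_i,\qquad\bar q=\frac1{\sqrt d}\sum_{i=1}^dq_i.$$
Then $\|B\|\le2$, $\|\bar x\|=R$, $B\bar x=Rq_1/\sqrt d$ and $B^\top\bar q=p_d/\sqrt d$.

In both instances below, a query consists of at most three vectors of $\mathbb R^n$. The adversary fixes $q_1$ in advance. After seeing the query of round $k$, it chooses $p_k$ and $q_{k+1}$ orthogonal to all query vectors so far, keeping each system orthonormal. At the end it chooses $p_d$ orthogonal to $\hat x$ as well. The dimension $4d$ leaves room for these choices.

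Thus the query of round $k$ is orthogonal to $p_i$ for $i\ge k$ and to $q_i$ for $i>k$. So its products with $B$ and $B^\top$ depend only on $p_1,q_1,\dots,p_k,q_k$. If the other answers also depend only on these vectors, all answers agree with the final instance. The output then satisfies
$$\langle\bar q,B(\bar x-\hat x)\rangle=R/d.\tag{5.1}$$

**Theorem 5.1 (optimality for every modulus)** *Let $L,a,K,R,\varepsilon>0$, and let $\delta$ be admissible with $\delta(\varepsilon)\le2K$. Suppose that*
$$T+1<\frac{aR\,\delta(\varepsilon)}{5\varepsilon}.$$
*For every method with $T$ rounds, there is a problem satisfying Assumption 1.1 and (3.1), with $\|\bar x\|=R$, on which $F(\hat x)-\bar F>\varepsilon$.*

*Proof.* Take $f=0$, $A=\frac a2B$ and
$$\omega^\star(v)=\langle A\bar x,v\rangle+\gamma(\varepsilon)\|v\|^2+\iota_{\{\|\cdot\|\le\delta(\varepsilon)/2\}}(v).$$
Then $\omega$ is $K$-Lipschitz and nonnegative, and $\omega(A\bar x)=0$. So $\bar x$ is a minimizer and $\bar F=0$. The function $\omega$ depends only on $q_1$, so (5.1) holds.

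Every $\Psi_{\lambda,y}$ is $2\gamma(\varepsilon)$-strongly convex, and its domain has diameter $\delta(\varepsilon)$. A point with gap at most $e$ is therefore within $\min\{\delta(\varepsilon),\sqrt{e/\gamma(\varepsilon)}\}$ of the minimizer. By admissibility this is at most $\delta(e)$, which proves (3.1).

Finally, the choice $v=-\delta(\varepsilon)\bar q/2$ gives
$$F(\hat x)\ge\mathcal L(\hat x,v)=\frac{aR\,\delta(\varepsilon)}{4d}-\frac\varepsilon4>\varepsilon.\qquad∎$$

By Proposition 3.3, $\delta$ is a modulus of this instance. So (4.2) is optimal up to an absolute constant, even under the stronger hypothesis (3.1). The restriction $\delta(\varepsilon)\le2K$ loses nothing, by Remark 1.4.

Our last result explains why Definition 1.3 has two parts.

**Theorem 5.2 (part (b) cannot be dropped)** *Let $L,a,K,R>0$. For every method with $T$ rounds, there is a problem satisfying Assumption 1.1, with $\|\bar x\|=R$, on which (a) holds with $\delta(e)=\sqrt{18Le}/a$ and yet*
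$$F(\hat x)-\bar F\ge\frac{aKR}{9(T+1)}.$$

*Proof.* Take $f=0$ and $Ax=\frac a3(-Bx,x)$, so that $\|A\|\le a$. Let $Q$ consist of the pairs $(v,z)=(\sum_i\alpha_iq_i,\sum_i\zeta_ip_i)$ with
$$\alpha_1\ge\dots\ge\alpha_d\ge0,\qquad\zeta_1,\dots,\zeta_d\ge0,\qquad\|v\|\le K/3,\qquad\|z\|\le2K/3.$$
Put $\omega^\star=\langle A\bar x,\cdot\rangle+\iota_Q$. Then $\omega$ is $K$-Lipschitz and nonnegative, and $\omega(A\bar x)=0$. So $\bar x$ is a minimizer and $\bar F=0$.

*The error bound.* By Lemma 1.2(i), on $Q$ we have
$$\Delta(v,z)=\frac{a^2}{18L}\|z-B^\top v\|^2.$$
With $\alpha_{d+1}=0$, the vector $B^\top v=\sum_i(\alpha_i-\alpha_{i+1})p_i$ has nonnegative coefficients and norm at most $2K/3$. Hence $(v,B^\top v)\in V$, which proves (a).

*The answers in round $k$.* Let $Q_k$ be the subset of $Q$ on which $\alpha_i=\zeta_i=0$ for all $i>k$. Setting these coefficients to zero maps $Q$ into $Q_k$. This operation preserves the inner product with the dual query of round $k$. It increases neither the norm nor
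$$\omega^\star(v,z)=\frac{aR}{3\sqrt d}\Big(\sum_i\zeta_i-\alpha_1\Big).$$
So the maximization defining $\omega$ at the query, and the minimization defining $\operatorname{prox}_{\sigma\omega^\star}$ there, can both be restricted to $Q_k$. Also, the query lies in $Q$ only if it lies in $Q_k$. Thus all answers depend only on $p_1,q_1,\dots,p_k,q_k$, and (5.1) holds.

*The output.* The point $(K\bar q/3,0)$ lies in $Q$. Therefore
$$F(\hat x)\ge\frac{aK}9\langle\bar q,B(\bar x-\hat x)\rangle=\frac{aKR}{9d}.\qquad∎$$

**Remark 5.3** For this $\delta$, the quantity $\kappa_\varepsilon$ is an absolute constant, so (a) and (b) together would give $\mathcal O(\sqrt{LR^2/\varepsilon})$. With (a) alone, the worst case remains of order $aKR/\varepsilon$, the same as with no error bound. This is compatible with Proposition 3.5, whose constants depend on the instance. It is also compatible with linear convergence on the single dual problem $\Psi_{1/L,\bar y}$, which follows from quadratic growth [7]. That convergence does not by itself yield a good primal point.
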